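# When Is Contemporaneous Causality an Artifact of Sampling?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time series measured in a network often remain dependent within a time step after conditioning on their past. Granger attributed this to slow sampling, and hidden processes are the other usual explanation. This paper determines when these explanations are possible. Let the data be a stationary ergodic finite-alphabet process with entropy rate $h$, and let $C$ be the Wyner common information of its present given its past. We consider stationary, strictly causal systems, with unrestricted lagged wiring and memory, that reproduce the law of the data exactly when sampled every $k$ steps. The infimum of the entropy per step that such a system needs in hidden processes is $\max\{0,\,C-(1-1/k)h\}$. Sampling alone explains the data if $k(h-C)>h$, and cannot if $k(h-C)<h$. The same result holds for any prescribed instantaneous graph, with $C$ adapted to that graph. In contrast, $k=2$ suffices for every stable Gaussian vector autoregression with nonsingular noise.**

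***Index Terms*—Causal aliasing, common information, entropy, Granger causality, graphical models, sampled data systems**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $[p]$ | $\{0,1,\dots,p-1\}$. |
| $A[s:t]$ | $(A[s],\dots,A[t])$. |
| $A^-$ | The past $(A[t])_{t<0}$. |
| $H$, $h$ | Entropy and entropy rate, in bits. |

## I. INTRODUCTION

DECIDING whether two processes act on each other instantaneously is a basic step in modeling a networked system. The answer determines which learning methods apply and which effects a controller has time to counteract. Directed information graphs [1], for example, require a *strictly causal* system, in which every effect takes at least one time step. Measured data often violate this requirement.

Two explanations are customary. Granger [2], [3] suggested that the system is strictly causal but runs faster than its sensors. Alternatively, the dependence may come from an unmeasured process [3], [4]. Costanzo and Yağan [5] questioned whether these explanations should be presumed, and introduced the Causal Dynamic Graph (CDG) to allow true contemporaneous effects. They also showed by example that sampling can make different structures indistinguishable, which they called *causal aliasing*.

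This leaves a basic question. Given the law of the data and a sampling period $k$, is there a time invariant, strictly causal system that produces it? We answer this question, apart from a boundary case, for all stationary ergodic data on finite alphabets. The system is required to be stationary, and its lagged wiring and memory are unrestricted. The answer depends on the entropy rate $h$ of the data and on the Wyner common information $C$ [6] of its present given its past.

In the first scenario there are no hidden processes. A strictly causal explanation then exists if
$$k(h-C)>h,$$
and none exists if the inequality is reversed. The required period can be arbitrarily large, and for some data no period suffices.

In the second scenario hidden processes are allowed. The infimum of the entropy per step that they must have is
$$\max\{0,\;C-(1-1/k)\,h\}.$$
This gives the exact exchange rate between the two explanations. Both results extend to any prescribed instantaneous graph.

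These results go beyond work on subsampled autoregressions [7]–[9] in assuming no parametric form. They go beyond graphical accounts of subsampling [10] in deciding whether a particular law can be produced. They go beyond entropy methods for concealed correlation [11] in producing the law exactly, with a stationary system.

Section II collects background, and Section III discusses earlier work. Section IV defines the model. Section V states the main theorem and reduces it to an approximation result, which Section VI proves. Section VII gives examples and explicit constructions, and Section VIII concludes.

## II. BACKGROUND ON GRAPHICAL MODELS AND STATIONARY PROCESSES

### A. Graphical Models

**Definition 1.** *Let $\mathcal X=\prod_{j\in[p]}\mathcal X_j$ be finite, and let $\mathcal G$ be a directed acyclic graph (DAG) on $[p]$ with parent sets $\rho(j)$. A law $q$ on $\mathcal X$ is* **Markov relative to** *$\mathcal G$ if it factors into conditional laws as $q(x)=\prod_j q_j(x_j\mid x_{\rho(j)})$. The set of these laws is denoted $\mathcal Q_{\mathcal G}$.*

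The set $\mathcal Q_{\mathcal G}$ is compact and contains every point mass. If $\mathcal G$ has no arrows, it is the set of product laws.

### B. Stationary Processes

Processes are indexed by $\mathbb Z$ and, except in Section VII-C, have finite alphabets. Convergence of laws means convergence of all finite-dimensional marginals. The stationary laws on a given alphabet form a compact convex metrizable set, whose extreme points are the ergodic laws. The next two facts are standard [12].

**Fact 1.** *For jointly stationary $A$ and $B$, the conditional rate $h(A\mid B)=h(A,B)-h(B)$ satisfies*
$$h(A\mid B)=H(A[0]\mid A^-,B)=\lim_n \tfrac1n H(A[0:n-1]\mid B),$$
*and the limit is also an infimum. Both $h(A)$ and $h(A\mid B)$ are upper semicontinuous functions of the joint law.*

**Fact 2** (Shannon–McMillan–Breiman). *If $A$ is ergodic with law $\lambda$, then $-\frac1n\log\lambda(A[0:n-1])\to h(A)$ almost surely.*

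Applying Fact 2 in both time directions shows the following. With probability tending to one, all prefixes and suffixes $w$ of $A[0:n-1]$ satisfy
$$\lambda(w)=2^{-|w|h(A)+o(n)},\tag{1}$$
uniformly in $w$.

**Fact 3** (Weak Pinsker Property [13]). *Let $Y$ be ergodic and $\gamma>0$. There are finite-alphabet processes $B$ and $U$ such that $B$ is i.i.d., $U$ is independent of $B$, $h(U)<\gamma$, and each of $Y$ and $(B,U)$ is a measurable, shift-commuting function of the other. In particular, $h(Y)=H(B[0])+h(U)$.*

This is Austin's theorem. The alphabets can be taken finite by the theorems of Krieger [14] and Ornstein [15]. The functions need not be causal.

We also use Pinsker's and Fano's inequalities. By the latter, two laws on a set of size $2^{O(n)}$ at total variation distance $o(1)$ have entropies differing by $o(n)$.

## III. LIMITATIONS OF EXISTING RESULTS

### A. Subsampled Systems

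Breitung and Swanson [7] study the spurious instantaneous causality that temporal aggregation creates in linear models. Gong *et al.* [8] and Tank *et al.* [9] identify linear non-Gaussian systems from subsampled data, the latter including instantaneous effects. These results depend on the linear model.

Danks and Plis [10] describe how sampling transforms a graph. A graph shows where spurious dependence may appear, but it does not bound the strength of that dependence. Butler *et al.* [16] discuss whether causal discovery has an analogue of the Nyquist rate. Theorem 1 gives a threshold of this kind for contemporaneous effects.

### B. Generating Dependence from Independent Sources

Wyner [6] found the rate of shared randomness that separate terminals need in order to approximate an i.i.d. dependent source. Exact generation [17] can require a strictly higher rate [18]. In those problems the shared randomness is supplied externally, and the terminals do not see each other's outputs.

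The closest earlier idea is due to Gossner and Tomala [11]. In their repeated games, a team randomizes independently at each stage and correlates its actions through history that an observer has missed. Their entropy balance is of the same type as our converse. Their strategies vary with time, and their objective is a long-run average.

Stationarity makes the present problem different. All $k$ sampling phases must have the prescribed law, so no time step is free to serve only as a source of shared randomness. Moreover, the law must be matched exactly over the whole time axis.

## IV. THE SAMPLED CAUSAL DYNAMIC GRAPH MODEL

Let $Y$ be a stationary process on $\mathcal X$, representing the data.

**Definition 2.** *A* **$(\mathcal G,k)$-explanation** *of $Y$ is a stationary process $(X,Z)$, with $X$ taking values in $\mathcal X$ and $Z$ in some finite set, such that:*

1. *given $(X^-,Z^-)$, the symbols $X[0]$ and $Z[0]$ are independent, and the law of $X[0]$ lies in $\mathcal Q_{\mathcal G}$ almost surely;*
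2. *$(X[kt])_{t\in\mathbb Z}$ has the law of $Y$.*

*Its* **hidden entropy** *is $H(Z[0])$. It has* **no hidden process** *if $Z$ is constant, and it is* **strictly causal** *if $\mathcal G$ has no arrows.*

By the randomized quantile transform, condition 1 is equivalent to a representation
$$X_j[t]=f_j\big((X,Z)[-\infty:t-1],\,X_{\rho(j)}[t],\,W_j[t]\big),\tag{2}$$
with a similar equation for $Z$ that has no instantaneous arguments. Here the functions are measurable, and the noises at time $t$ are independent of each other and of the past. Thus an explanation is a stationary, two-sided version of the CDG of [5]. Its instantaneous part is contained in $\mathcal G$, and its lagged part is unrestricted.

### A. Common Information Relative to a Graph

**Definition 3.** *For a law $\mu$ on $\mathcal X$, let*
$$\Psi(\mu)=\max\Big\{\sum_w\pi_wH(q_w):\ \mu=\sum_w\pi_wq_w,\ \ q_w\in\mathcal Q_{\mathcal G}\Big\},$$
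*where the maximum is over finite mixtures. For a random symbol $A$ and a $\sigma$-field $\mathcal F$, let $\Psi(A\mid\mathcal F)=\mathbb E\,\Psi(\Pr(A=\cdot\mid\mathcal F))$. For a stationary process $Y$, let*
$$\psi(Y)=\Psi(Y[0]\mid Y^-),\qquad C_{\mathcal G}(Y)=h(Y)-\psi(Y).$$

The difference $H(\mu)-\Psi(\mu)$ is the least mutual information between a symbol with law $\mu$ and a variable given which that symbol is Markov relative to $\mathcal G$. For the empty graph, this is Wyner's common information [6], [19]. If $Y$ is a Markov chain, $C_{\mathcal G}(Y)$ is a weighted sum of finitely many finite-dimensional optimization values.

**Lemma 1.** *The function $\Psi$ is well defined, concave and continuous. It satisfies $0\le\Psi\le H$, with $\Psi(\mu)=H(\mu)$ exactly when $\mu\in\mathcal Q_{\mathcal G}$. There is a continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$ such that, for $\mathcal F\subset\mathcal F'$,*
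$$0\le\Psi(A\mid\mathcal F)-\Psi(A\mid\mathcal F')\le\omega\big(H(A\mid\mathcal F)-H(A\mid\mathcal F')\big),\tag{3}$$
$$|\Psi(A\mid\mathcal F)-\Psi(A'\mid\mathcal F)|\le\omega\big(\Pr(A\ne A')\big).\tag{4}$$

*Proof.* Every law is a mixture of point masses. The convex hull of $\{(q,H(q)):q\in\mathcal Q_{\mathcal G}\}$ is compact, and $\Psi$ is its upper boundary. Hence the maximum exists, and $\Psi$ is concave and upper semicontinuous.

If $\mu_n\to\mu$ and $0<\epsilon<1$, then eventually $\mu_n\ge(1-\epsilon)\mu$. Concavity and nonnegativity give $\Psi(\mu_n)\ge(1-\epsilon)\Psi(\mu)$, so $\Psi$ is continuous. The comparison with $H$ follows from strict concavity of entropy.

Let $\omega_0$ be a concave modulus of continuity of $\Psi$ in total variation, and put $\omega(u)=\omega_0(\sqrt u)$. Jensen's and Pinsker's inequalities give (3). The conditional laws in (4) have expected distance at most $\Pr(A\ne A')$, which gives (4). □

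**Lemma 2.** *For stationary processes on a fixed alphabet:*

1. *$\psi(A)\le h(A)$, with equality exactly when the law of $A[0]$ given $A^-$ lies in $\mathcal Q_{\mathcal G}$ almost surely.*
2. *$\psi$ is upper semicontinuous.*
3. *Both $h$ and $\psi$ are the averages of their values on ergodic components.*
4. *For jointly stationary $A$ and $A'$, both $|h(A)-h(A')|$ and $|\psi(A)-\psi(A')|$ tend to zero uniformly as $\Pr(A[0]\ne A'[0])\to0$.*

*Proof.* Part 1 follows from Lemma 1. By (3) and martingale convergence, $\psi(A)=\inf_\ell\Psi(A[0]\mid A[-\ell:-1])$. Each term is continuous in the law, which proves part 2.

The ergodic component is determined by the empirical frequencies in $A^-$. Conditioning on it therefore leaves the law of $A[0]$ given $A^-$ unchanged, which proves part 3.

For part 4, let $\delta=\Pr(A[0]\neq A'[0])$. Let $\eta$ be Fano's bound on $H(A[0]\mid A'[0])$ and $H(A'[0]\mid A[0])$, and let $\mathcal F$ be the joint past. Then
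$$H(A[0]\mid\mathcal F)\le h(A)\le h(A,A')\le H(A[0]\mid\mathcal F)+\eta,$$
and likewise for $A'$. Thus $|h(A)-h(A')|\le\eta$. By (3) and (4), $|\psi(A)-\psi(A')|\le2\omega(\eta)+\omega(\delta)$. □

## V. EXPLAINING CONTEMPORANEOUS CAUSALITY BY SAMPLING

### A. The Threshold

**Theorem 1.** *Let $Y$ be a stationary ergodic process on a finite product alphabet, let $\mathcal G$ be a DAG on its coordinates, and let $k\ge1$. Put*
$$r^*=C_{\mathcal G}(Y)-\Big(1-\frac1k\Big)h(Y).$$

1. *Every $(\mathcal G,k)$-explanation of $Y$ has hidden entropy at least $r^*$.*
2. *For every $r\ge0$ with $r>r^*$, there is an ergodic $(\mathcal G,k)$-explanation with hidden entropy at most $r$.*

*Hence the infimum of the hidden entropy is $\max\{0,r^*\}$. If $r^*<0$, no hidden process is needed.*

**Corollary 1.1.** *Let $Y$ be as above, with $h=h(Y)>0$. Let $C$ be its common information for the empty graph, and put*
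$$k^*=\frac{h}{h-C}\in[1,\infty].$$
*A strictly causal explanation with no hidden process exists for every $k>k^*$ and for no $k<k^*$. Such an explanation exists for some $k$ if and only if, with positive probability, the support of $Y[0]$ given $Y^-$ contains two points that differ in exactly one coordinate.*

*Proof.* The first claim is Theorem 1 with $r=0$. For the second, $\Psi(\mu)>0$ exactly when the support of $\mu$ contains the support of a nondegenerate product law. This happens exactly when it contains two such points. □

### B. Proof of the Converse

Let $(X,Z)$ be an explanation. The law of $X[0]$ given $(X^-,Z^-,Z[0])$ lies in $\mathcal Q_{\mathcal G}$. By Lemma 1,
$$\begin{aligned}h(X,Z)&\le H(Z[0])+\Psi(X[0]\mid X^-,Z^-,Z[0])\\&\le H(Z[0])+\Psi(X[0]\mid X[-k],X[-2k],\dots)\\&=H(Z[0])+h(Y)-C_{\mathcal G}(Y).\end{aligned}$$
Since $n$ samples are a function of $kn$ steps of the system, $h(Y)\le k\,h(X,Z)$. This proves part 1. The same argument applies if $Z$ is allowed to act on $X$ instantaneously. □

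### C. Proof of Achievability

Fix a finite hidden alphabet $\mathcal Z$, and write $\xi=(X,Z)$ for a process on $\mathcal A=\mathcal X\times\mathcal Z$. On this alphabet, $\mathcal Q$, $\Psi$ and $\psi$ refer to $\mathcal G$ with $Z$ added as an isolated node. For $a\in[k]$, call $X^a=(X[kt+a])_t$ a *phase* of $X$.

Let $\mathcal K$ be the compact convex set of stationary laws of $\xi$ under which $X^0$, and hence every phase, has the law of $Y$. Since $Y$ is ergodic, almost every ergodic component of a member of $\mathcal K$ also lies in $\mathcal K$.

By Lemma 2, the explanations are exactly the laws in $\mathcal K$ with $h=\psi$. The following result nearly closes the gap between $h$ and $\psi$, while moving the law and the value of $\psi$ arbitrarily little.

**Proposition 1.** *Let $\lambda\in\mathcal K$ be ergodic, with $k\psi(\lambda)\ge h(Y)$. There are ergodic laws $\lambda'_n\in\mathcal K$ such that*
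$$\lambda'_n\to\lambda,\qquad\psi(\lambda'_n)\to\psi(\lambda),\qquad h(\lambda'_n)\to\psi(\lambda).$$

We prove it in Section VI. To deduce part 2 of Theorem 1, we use nested neighborhoods, as in category proofs of the coding theorems of ergodic theory [20].

If $r>0$, choose a law $\nu$ on a finite set $\mathcal Z$ with $r^*<H(\nu)<r$. If $r=0$, let $\mathcal Z$ be a single point, so that again $H(\nu)>r^*$. Interleave $k$ independent copies of $Y$ to form $X$, and let $Z$ be an independent i.i.d. process with marginal $\nu$. The resulting law lies in $\mathcal K$. Since $\Psi(\mu\otimes\nu)\ge\Psi(\mu)+H(\nu)$, it satisfies
$$\psi(\xi)\ge h(Y)-C_{\mathcal G}(Y)+H(\nu)>h(Y)/k.$$

Some ergodic component $\lambda_0\in\mathcal K$ also has $\psi(\lambda_0)>h(Y)/k$, with $Z[0]$ still distributed as $\nu$. Choose a closed neighborhood $\mathcal N_0$ of $\lambda_0$ in $\mathcal K$ on which $H(Z[0])\le r$. Choose $\epsilon_m>0$ with
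$$\sum_{m\ge0}\epsilon_m<\psi(\lambda_0)-h(Y)/k.$$

Given $\lambda_m$ and $\mathcal N_m$, Proposition 1 provides an ergodic $\lambda_{m+1}$ in the interior of $\mathcal N_m$ with
$$|\psi(\lambda_{m+1})-\psi(\lambda_m)|<\epsilon_m,\qquad h(\lambda_{m+1})<\psi(\lambda_m)+\epsilon_m.$$
The choice of the $\epsilon_m$ preserves the hypothesis of the proposition. By upper semicontinuity of $h$, there is a closed neighborhood $\mathcal N_{m+1}\subset\mathcal N_m$ of $\lambda_{m+1}$, of diameter at most $2^{-m}$, on which $h<\psi(\lambda_m)+\epsilon_m$.

The laws $\lambda_m$ converge to some $\lambda_\infty\in\bigcap_m\mathcal N_m$, and the numbers $\psi(\lambda_m)$ converge. Upper semicontinuity of $\psi$ gives
$$h(\lambda_\infty)\le\lim_m\psi(\lambda_m)\le\psi(\lambda_\infty)\le h(\lambda_\infty).$$
So $\lambda_\infty$ is an explanation with hidden entropy at most $r$. By Lemma 2, almost every ergodic component is also an explanation. By concavity of entropy, one of these has $H(Z[0])\le r$. □

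## VI. PROOF OF THE APPROXIMATION RESULT

Fix $\lambda$ as in Proposition 1, and abbreviate $\psi=\psi(\lambda)$. The proof has three steps. We first show that a randomly chosen mechanism with instantaneous graph $\mathcal G$ is nearly invisible from any single phase. We then fix a small family of such mechanisms. Finally, we repair the phases so that their law is exact.

Block lengths $n$ are multiples of $k$. For a word $x=(x_0,\dots,x_{n-1})\in\mathcal A^n$, we write $x_{<t}$, $x_{\le t}$ and $x_{>t}$ for its prefixes and suffixes. We write $x^a$ for its $\mathcal X$-symbols at positions congruent to $a$ modulo $k$. A law applied to a partial word denotes the corresponding marginal probability.

### A. A Random Mechanism

For every word $w$ of length less than $n$ with $\lambda(w)>0$, let $\mu_w$ be the conditional law of the next symbol. Independently for each $w$, draw $q_w\in\mathcal Q$ from an optimal mixture for $\mu_w$, so that
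$$\mathbb E\,q_w=\mu_w,\qquad\mathbb E\,H(q_w)=\Psi(\mu_w).$$
Call $\sigma=(q_w)_w$ the *mechanism*, and define
$$Q_\sigma(x)=\prod_{t<n}q_{x_{<t}}(x_t).$$
Words of $\lambda$-probability zero are never reached. The factors are independent, so $\mathbb E\,Q_\sigma(x)=\lambda(x)$. Given $\sigma$, draw a word $S$ from $Q_\sigma$. Its unconditional law is that of $\xi[0:n-1]$ under $\lambda$.

**Lemma 3.** *As $n\to\infty$,*
$$\mathbb E\max_{t\le n}\big|\log Q_\sigma(S_{<t})+t\psi\big|=o(n).\tag{5}$$
*Moreover, for every $a\in[k]$ and $\epsilon>0$,*
$$\Pr\big(Q_\sigma(S^a)>2^{\epsilon n}\lambda(S^a)\big)\to0.\tag{6}$$

*Proof.* Let $\mathcal F_t$ be generated by $S_{<t}$ and the laws $q_{S_{<s}}$ for $s<t$. Given $\mathcal F_t$, all other $q_w$ remain independent with their original distributions.

It follows that $-\log q_{S_{<t}}(S_t)$ has conditional mean $\Psi(\mu_{S_{<t}})$ given $\mathcal F_t$. Its conditional second moment is bounded in terms of $|\mathcal A|$. By Doob's inequality, the partial sums of the centered terms have expected maximum absolute value $O(\sqrt n)$.

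Now regard $S$ as a block of the two-sided process $\xi$. By martingale convergence, replacing $\mu_{S_{<t}}$ with the law of $\xi[t]$ given its infinite past changes $\Psi$ by an amount that tends to zero in $L^1$ as $t\to\infty$. The resulting sequence is bounded, stationary and ergodic, with mean $\psi$. The ergodic theorem gives (5).

For (6), we decompose along the sampled path, as in the spine method for branching processes [21]. Put $y=S^a$, and let $y_{>t}$ be the part of $y$ at positions after $t$. Group the words $x\neq S$ with $x^a=y$ by the first position $t$ at which they differ from $S$. After that position, $Q_\sigma(x)$ uses only laws that $\mathcal F_n$ has not revealed. Therefore
$$\mathbb E[Q_\sigma(y)\mid\mathcal F_n]\le Q_\sigma(S)+\sum_{t<n}Q_\sigma(S_{<t})\,g_t(y_{>t}),\tag{7}$$
where
$$g_t(\cdot)=\sum_{b\in\mathcal A}q_{S_{<t}}(b)\,\lambda(\cdot\mid S_{<t}b)$$
is an $\mathcal F_{t+1}$-measurable law for the phase-$a$ symbols after position $t$.

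Extend $g_t$ to a law on whole suffixes by filling in the remaining symbols according to their $\lambda$-conditional law given the phase-$a$ symbols of the suffix. The extension assigns to $S_{>t}$ the probability $g_t(y_{>t})\lambda(S_{>t})/\lambda(y_{>t})$. The actual law of $S_{>t}$ given $\mathcal F_{t+1}$ is $\lambda(\cdot\mid S_{\le t})$, so the likelihood ratio of the extension to this law has mean at most one. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$g_t(y_{>t})\le n^2\,\lambda(y_{>t})\,\frac{\lambda(S)}{\lambda(S_{\le t})\lambda(S_{>t})}\qquad\text{for all }t<n.$$

With probability tending to one, the following estimates hold uniformly in $t$:

- The last fraction is $2^{o(n)}$, by (1) applied to $\xi$.
- $\lambda(y_{>t})/\lambda(y)=2^{t\,h(Y)/k+o(n)}$, by (1) applied to $Y$.
- $Q_\sigma(S_{<t})=2^{-t\psi+o(n)}$, by (5).

Substituting in (7) and using $\psi\ge h(Y)/k$ gives
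$$\frac{\mathbb E[Q_\sigma(y)\mid\mathcal F_n]}{\lambda(y)}\le2^{o(n)}\sum_{t=0}^n2^{-t(\psi-h(Y)/k)}\le2^{o(n)}.$$
A conditional application of Markov's inequality proves (6). □

### B. Fixing a Small Family of Mechanisms

The process $V$ in the next lemma will carry the long-range structure of the data from one block to the next.

**Lemma 4.** *Let $V$ be a finite-alphabet, shift-commuting function of $\xi$, with $h(V)<\gamma$. Let $(S,v)$ have the law of $(\xi,V)[0:n-1]$. There are channels $\kappa_n$ such that a word $S'$ drawn from $\kappa_n(\cdot\mid v)$ satisfies:*

1. *For each $\ell$, the law of a uniformly placed window of length $\ell$ in $(S',v)$ converges to that of $(\xi,V)[0:\ell-1]$.*
2. *$H(S'^a\mid v)\ge H(S^a\mid v)-o(n)$ for every $a\in[k]$.*
3. *$H(S'\mid v)\le n(\psi+3\gamma)+o(n)$.*
4. *$\sum_{t<n}\Psi(S'_t\mid S'_{<t},v)\ge n(\psi-\omega(\gamma))-o(n)$.*

*Proof.* Write $\lambda$ also for the ergodic joint law of $(\xi,V)$. Extend $Q_\sigma$ by $Q_\sigma(x,v)=Q_\sigma(x)\lambda(v\mid x)$, so that its mean is still $\lambda$. For $y=S^a$,
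$$\frac{Q_\sigma(y,v)}{\lambda(y,v)}\le\frac{Q_\sigma(y)}{\lambda(y)}\cdot\frac{\lambda(v)}{\lambda(v\mid y)}\cdot\frac1{\lambda(v)}.$$
The first factor is controlled by (6). The second has mean at most one. By Fact 2, the third is at most $2^{\gamma n}$ with probability tending to one. Hence the probability $\delta_n$ that the left side exceeds $2^{2\gamma n}$ tends to zero.

We now use the soft covering argument [6], [22]. Draw $N=\lceil2^{3\gamma n}\rceil$ independent mechanisms $\sigma_1,\dots,\sigma_N$. Let $R$ be the law under which $J$ is a uniform index and $(S,v)$ is drawn from $Q_{\sigma_J}$.

Split each $Q_{\sigma_i}(y,v)$ according to whether it exceeds $2^{2\gamma n}\lambda(y,v)$. The average of the small parts has variance at most $2^{2\gamma n}\lambda(y,v)^2/N$. The average of the large parts has expected total mass $\delta_n$. Therefore
$$\mathbb E\sum_{y,v}|R(y,v)-\lambda(y,v)|\le2^{-\gamma n/2}+2\delta_n\to0.\tag{8}$$

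Two further nonnegative functions of the mechanisms have means tending to zero. The first is $\frac1n\mathbb E_R|\log Q_{\sigma_J}(S)+n\psi|$, by (5). The second is $\mathbb E_R\sum_{\ell\le n}2^{-\ell}d_\ell$, by the ergodic theorem, where $d_\ell$ is the total variation distance between the empirical and true laws of length-$\ell$ windows of $(S,v)$. Fix mechanisms for which these two quantities, and the distances in (8) for all $k$ phases, tend to zero.

The four claims now hold under $R$, with its word in the role of $S'$. Claim 1 is immediate. Claim 2 follows from (8) and continuity of entropy. Also $H_R(S\mid J)=n\psi+o(n)$, which gives claim 3 because $H(J)=3\gamma n+o(n)$.

For claim 4, the law of $S_t$ given $(S_{<t},J)$ lies in $\mathcal Q$, where $\Psi=H$. Thus (3), the chain rule and concavity of $\omega$ give
$$\begin{aligned}\sum_t\Psi_R(S_t\mid S_{<t},v)&\ge\sum_t\Psi_R(S_t\mid S_{<t},v,J)\\&\ge H_R(S\mid J)-n\,\omega\big(I_R(S;v\mid J)/n\big).\end{aligned}$$
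By (8), $I_R(S;v\mid J)\le H_R(v)\le\gamma n$ for large $n$.

Finally, set $\kappa_n(\cdot\mid v)=R(\cdot\mid v)$, defined arbitrarily where $R(v)=0$. By (8), the true law of $v$ is within $o(1)$ of its law under $R$. Each quantity in claims 2–4 is the average of a function of $v$ bounded by $O(n)$, and each probability in claim 1 is the average of a function bounded by one. The claims therefore remain valid when $v$ has its true law. □

### C. Restoring the Law of the Data

The next lemma is a form of Thouvenot's relative finite determination [23]. We include a proof.

**Lemma 5.** *Let $Y,B,U$ be as in Fact 3. Let $(Y_n,U_n)$ be stationary processes converging in law to $(Y,U)$. Suppose that each $U_n$ has exactly the law of $U$, and that $\liminf_n h(Y_n)\ge h(Y)$. Then there are stationary couplings of $Y_n$ and $Y$ with $\Pr(Y_n[0]\ne Y[0])\to0$.*

*Proof.* Let $b$ be the law of $B[0]$, which we may assume has full support. Approximate the map $Y\mapsto B$ by sliding-window codes, and apply these codes to $Y_n$. If the window grows slowly enough, the outputs $B_n$ satisfy $(Y_n,U_n,B_n)\to(Y,U,B)$ in law.

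Fact 1 gives $h(Y_n\mid B_n,U_n)\to0$. Consequently,
$$h(B_n\mid U_n)\ge h(Y_n)-h(U)-o(1)\ge H(b)-o(1).$$
Let $P_t$ be the law of $B_n[t]$ given its past and all of $U_n$. Its expected relative entropy from $b$ is
$$\mathbb E[-\log b(B_n[0])]-h(B_n\mid U_n)\to0.$$

At each time, use fresh randomness to change $B_n[t]$ into $B'_n[t]$ according to a maximal coupling of $P_t$ with $b$. This construction is stationary. By Pinsker's inequality, the probability of a change tends to zero. Given $U_n$ and the pasts of $B_n$ and $B'_n$, the symbol $B'_n[t]$ has law $b$. So $(B'_n,U_n)$ has exactly the law of $(B,U)$.

Write $Y[0]=\varphi(B,U)$. Applying $\varphi$ at all shifts of $(B'_n,U_n)$ gives a copy of $Y$. Let $\varphi_\ell$ be a finite-window approximation of $\varphi$ with error probability $e_\ell$. Compare in turn
$$\varphi(B'_n,U_n),\quad\varphi_\ell(B'_n,U_n),\quad\varphi_\ell(B_n,U_n),\quad Y_n[0].$$
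Consecutive terms differ with probabilities $e_\ell$, $o(1)$ and $e_\ell+o(1)$. Since $e_\ell$ can be made arbitrarily small, the lemma follows. □

### D. Proof of Proposition 1

Fix $\gamma>0$, and take $B,U$ from Fact 3. Apply the map $Y\mapsto U$ to every phase of $X$, and interleave the outputs to form $V$. This is a shift-commuting function of $\xi$. Let $\bar V[t]=V[kt:kt+k-1]$. Then $k\,h(V)=h(\bar V)\le k\,h(U)$, so $h(V)<\gamma$ and Lemma 4 applies.

*1) Concatenation.* Draw the whole process $V$. Cut the time axis into blocks of length $n$ at an independent uniform offset, and apply $\kappa_n$ independently to each block. This gives a stationary process $(\xi',V)$, with $\xi'=(X',Z')$.

By claim 1 of Lemma 4, $(\xi',V)$ converges in law to $(\xi,V)$. Claims 3 and 4 give
$$h(\xi')\le\psi+4\gamma+o(1),\qquad\psi(\xi')\ge\psi-\omega(\gamma)-o(1).\tag{9}$$
The first bound uses $h(\xi')\le h(V)+h(\xi'\mid V)$. The second uses (3) to condition additionally on $V$ and the offset.

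*2) Entropy of a phase.* Given $V$ and the offset, the blocks are independent. Claim 2 and Fact 1 imply
$$h(X'^0\mid\bar V)\ge\frac kn\min_aH(S^a\mid v)-o(1)\ge h(X^0\mid\bar V)-o(1).$$
Here we used that $h(X^a\mid\bar V)$ does not depend on $a$, by stationarity. Upper semicontinuity gives $h(\bar V\mid X'^0)\le h(\bar V\mid X^0)+o(1)$. Therefore
$$h(X'^0)=h(\bar V)+h(X'^0\mid\bar V)-h(\bar V\mid X'^0)\ge h(Y)-o(1).$$

*3) Repair.* Lemma 5 now applies to $X'^0$ together with phase $0$ of $V$. The stationary coupling it provides defines a shift-commuting channel that turns $X'^0$ into a copy of $Y$.

Apply this channel independently to the $k$ phases of $X'$, which all have the same law, and leave $Z'$ unchanged. Call the result $\xi''$. A time shift permutes the phases cyclically and shifts one of them, so $(\xi',\xi'')$ is stationary. The law of $\xi''$ lies in $\mathcal K$, and $\Pr(\xi''[0]\ne\xi'[0])\to0$. Hence this law converges to $\lambda$. By Lemma 2, it also satisfies (9).

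Letting $\gamma\to0$, with $n$ large enough for each $\gamma$, gives laws $\nu_m\in\mathcal K$ with $\nu_m\to\lambda$, $h(\nu_m)\to\psi$ and $\psi(\nu_m)\to\psi$.

*4) Ergodicity.* Let $\Lambda_m\in\mathcal K$ be a random ergodic component of $\nu_m$. Every subsequential limit in distribution of $\Lambda_m$ has mean $\lambda$. Since $\lambda$ is an extreme point, $\Lambda_m\to\lambda$ in probability.

Upper semicontinuity gives $(\psi(\Lambda_m)-\psi)^+\to0$ in probability. Together with boundedness and $\mathbb E\,\psi(\Lambda_m)\to\psi$, this gives $\psi(\Lambda_m)\to\psi$ in $L^1$. The nonnegative variable $h(\Lambda_m)-\psi(\Lambda_m)$ has mean tending to zero. Suitable realizations of $\Lambda_m$ therefore have all the required properties. □

This completes the proof of Theorem 1.

## VII. EXAMPLES AND EXPLICIT CONSTRUCTIONS

In Sections VII-A to VII-C, explanations are strictly causal and have no hidden process.

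### A. Two Binary Processes

Let $Y[t]$ be i.i.d. pairs of fair bits that disagree with probability $\alpha\le1/2$. Define $\beta\le1/2$ by $2\beta(1-\beta)=\alpha$, and let $h_2$ be the binary entropy function. Wyner [6] showed that $C=1+h_2(\alpha)-2h_2(\beta)$. Hence
$$k^*=\frac{1+h_2(\alpha)}{2h_2(\beta)}.$$
For $\alpha=0.1$, sampling explains the data exactly when $k\ge3$. For $\alpha=0.01$, it does so exactly when $k\ge12$. For $\alpha=0$, it never does.

### B. Finite-State Systems

Call a stationary $X$ a *finite-state system* if there is a jointly stationary process $\theta$ on a finite set $\Theta$ with two properties. First, $\theta[t+1]$ is a function of $(\theta[t],X[t])$. Second, given $\theta[t]$ and the joint past, $X[t]$ has a product law determined by $\theta[t]$.

Such a system is strictly causal with respect to its own past. Indeed,
$$H(X[0:n-1])\le\log|\Theta|+nH(X[0]\mid\theta[0]),$$
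so $H(X[0]\mid X^-)\le H(X[0]\mid X^-,\theta[0])$. The two conditional laws of $X[0]$ therefore coincide.

**Proposition 2.** *Let $Y$ be a stationary finite-order Markov chain on $\mathcal X$ with positive transition probabilities. It has a finite-state explanation for every sufficiently large $k$.*

*Proof.* Assume $|\mathcal X|\ge2$. Let $L$ be the order, $\mu_s$ the transition law in context $s\in\mathcal X^L$, and $u$ the uniform law. Put $N=|\mathcal X|^d$. For large $d$ we can write
$$\mu_s=\frac{2d}N\,u+\Big(1-\frac{2d}N\Big)\mu'_s,$$
where every atom of $\mu'_s$ has mass at least $1/N$.

Order $\mathcal X$ so that consecutive points differ in one coordinate, and cut $\mu'_s$ into $N$ consecutive pieces of equal mass. Each normalized piece $q_{s,w}$ is supported on at most two consecutive points, so it is a product law.

Divide time into frames of length $N$. Each frame has a control pair $(c,w)\in[N]^2$, and we identify $[N]^2$ with $\mathcal X^{2d}$. At position $i$ of a frame, draw $X[t]$ from $u$ if $(i-c)\bmod N<2d$. Otherwise draw it from $q_{s,w}$, where $s=(X[t-k],\dots,X[t-Lk])$. The $2d$ uniform symbols of a frame form the control pair of the next frame.

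This procedure has finitely many states, so it has a stationary version. If $k\ge2N$, the control pair used at time $t$ is generated entirely after time $t-k$. It is therefore uniform given the history up to $t-k$, and the law of $X[t]$ given that history is $\mu_s$. Since $Y$ is the only stationary chain with these transitions, the samples have its law. □

Finite-state systems cannot reach the threshold of Theorem 1 in general. Let $Y[t]$ be i.i.d. With probability $1-\epsilon$ it is a pair of independent fair bits. Otherwise it is $(z,z)$, with $z$ uniform on $M$ further symbols. Then
$$\psi(Y)\ge2(1-\epsilon),\qquad h(Y)=2(1-\epsilon)+h_2(\epsilon)+\epsilon\log M,$$
so $k=2$ suffices for small $\epsilon>0$.

However, every product law within the support of $Y[0]$ has at most four atoms. A finite-state explanation thus produces at most $|\Theta|4^{kn}$ words of length $kn$, while $Y$ has $(M+4)^n$ words of length $n$. Such an explanation needs $k\ge\log_4(M+4)$.

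### C. Linear Gaussian Systems

The obstruction in Theorem 1 is a shortage of entropy. No corresponding obstruction occurs for Gaussian autoregressions.

**Proposition 3.** *Every stable $p$-variate Gaussian autoregression of order $L$ with nonsingular noise covariance has the law of $(X[2t])_t$, where $X$ is a stable Gaussian autoregression of order at most $2L+p-1$ with independent noise coordinates.*

*Proof.* Write the model as $\Phi(D)Y=\varepsilon$, where $D$ is the unit delay, $\Phi(0)=I$, and $\varepsilon$ has covariance $\Sigma$. Let $s_1\ge\dots\ge s_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. Put
$$K=\sum_{i=1}^{p-1}\sqrt{s_i/s_p-1}\;u_iu_{i+1}^{\mathsf T}.$$
Then $K^p=0$ and $s_p(I+KK^{\mathsf T})=\Sigma$.

Let $e[t]$ be i.i.d. $\mathcal N(0,s_pI)$, and define $X$ by $\Phi(D^2)X=(I+KD)e$. The vectors $e[2t]+Ke[2t-1]$ are i.i.d. $\mathcal N(0,\Sigma)$, so $(X[2t])_t$ has the law of $Y$. Since $K$ is nilpotent, $(I+Kz)^{-1}\Phi(z^2)$ is a polynomial of degree at most $2L+p-1$. Its constant term is $I$, and its determinant is $\det\Phi(z^2)$. It therefore defines a stable autoregression for $X$ with noise $e$. □

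### D. Discussion

At $k=1$ with no hidden process, a graph $\mathcal G$ fits the data exactly when $C_{\mathcal G}(Y)=0$. This amounts to conditional independence statements of the kind used by the Extended Directed Information algorithm [5].

For $k\ge2$, Theorem 1 replaces this equality with an inequality. If $C<h/2$, even the empty graph fits at every such $k$, however significant the measured dependence. Conversely, suppose that there are no hidden processes and that the period is known to be at most $k$. If $C_{\mathcal G}(Y)>(1-1/k)h(Y)$ for every DAG in which $i$ and $j$ are nonadjacent, then the underlying system has an instantaneous arrow between them.

## VIII. CONCLUSION

For stationary ergodic finite-alphabet data, we found how much contemporaneous dependence a stationary system can create through slow sampling. A period of $k$ accounts for common information up to the fraction $1-1/k$ of the entropy rate. Any excess must be supplied, bit for bit, by hidden processes. Granger's explanation therefore succeeds above a sharp threshold and fails below it.

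Theorem 1 does not decide whether the infimum is attained when $r^*\ge0$. In particular, it leaves open the case $k=k^*$. Its mechanisms are measurable functions of the infinite past, and we make no claim that they are stable from arbitrary initial conditions. Thresholds for finite-state systems, for restricted lagged wiring, and for sensors with unequal periods remain to be found.
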